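\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{a4wide,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fd}{\mathfrak d}
\newcommand{\ds}{\displaystyle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Optimal return to equilibrium with long memory]{The optimal rate of return to equilibrium for controlled heat equations with long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

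\begin{abstract}
We determine how fast a control can bring a heat equation with long memory to equilibrium. The past history is zero, and the kernel is completely monotone with some infinite moment, as is the case for power laws. The Coleman--Gurtin and Gurtin--Pipkin equations in heterogeneous anisotropic media are both covered. For regular rates $\phi$, the energy of the temperature and the memory can be made $O(e^{-2\phi(t)})$, starting from a nonzero datum, if and only if $\int_1^\infty\phi(t)t^{-3/2}dt<\infty$. No control does better, even if it acts everywhere. All these rates are attained by open-loop controls that do not depend on the medium, provided their support sweeps the domain at regular intervals. For an arbitrary measurable support, we reduce the question to classical moment problems and find the optimal control explicitly. For power-law kernels and sweeping controls with a prescribed $L^2$ bound, the time needed to reduce the energy to $\varepsilon$ is of order $\log^2(1/\varepsilon)$. In the parabolic case, the critical exponent $1/2$ persists under dissipative, globally Lipschitz $C^2$ nonlinearities, for data of any size. For non-integrable kernels it also persists under arbitrary bounded potentials.
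\end{abstract}

\maketitle

\section{Introduction}

Bringing a system to equilibrium is one of the basic tasks of control theory. For the heat equation it can be done in any time and from any open subset of the domain (see \cite{FI}). In a material with memory, the temperature is only a part of the state, and the control must also remove what the material has stored.

The standard model is
\begin{equation}\label{flux}
\left\{\begin{array}{ll}
\ds y_t-\operatorname{div}\Big(aA(x)\nabla y+\int_0^tB(t-s,x)\nabla y(s)\,ds\Big)=u\chi_{\omega(t)}(x)&\mbox{in }Q,\\[2mm]
y=0&\mbox{on }\Sigma,\\[1mm]
y(0)=y_0&\mbox{in }\Omega.
\end{array}\right.
\end{equation}
Here $\Omega\subset\R^n$ is a bounded domain, $Q=(0,\infty)\times\Omega$, $\Sigma=(0,\infty)\times\partial\Omega$ and $y_0\in L^2(\Omega)$. The value $a=1$ gives the Coleman--Gurtin equation \cite{CG}, and $a=0$ the Gurtin--Pipkin equation \cite{GP}. The control region $\{(t,x): x\in\omega(t)\}$ is a measurable subset of $Q$, and controls are always taken to vanish outside it. We also treat the simpler model
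\begin{equation}\label{zero}
\left\{\begin{array}{ll}
\ds y_t-\Delta y+\int_0^tM(t-s)y(s)\,ds=u\chi_{\omega(t)}(x)&\mbox{in }Q,\\[2mm]
y=0&\mbox{on }\Sigma,\\[1mm]
y(0)=y_0&\mbox{in }\Omega.
\end{array}\right.
\end{equation}
By the \emph{parabolic case} we mean \eqref{zero}, or \eqref{flux} with $a=1$.

With a fixed control region, such equations in general cannot be steered to zero or to rest (see \cite{GI,IP,SV}). Building on \cite{CRZ}, Chaves-Silva, Zhang and Zuazua \cite{CZZ} let the region move, and introduced memory-type null controllability, namely the requirement
\begin{equation}\label{mtype}
y(T)=0,\qquad\int_0^T\widetilde M(T-s)y(s)\,ds=0,
\end{equation}
where $\widetilde M$ may differ from $M$. They proved it for \eqref{zero}, under geometric assumptions on the motion, when both kernels are polynomials times a common exponential. Finite sums of exponentials are studied in \cite{JG}. For analytic kernels, Wang, Zhang and Zuazua \cite{WZZ} showed that a two-sided observability estimate holds exactly when the time spent by each point in the region is bounded below. The memory-type problem for these kernels is raised in \cite{LZZ}.

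The purpose of \eqref{mtype} is to reach equilibrium. In general, however, it does not keep the solution at rest after time $T$ (see the discussion in \cite{SV}). For fractional derivatives in time, L\"u and Zuazua \cite{LZ} proved that rest cannot be reached in finite time, even for an ordinary differential equation. For power-law memory, the question behind \cite{CZZ} therefore becomes: how fast can equilibrium be approached, and what is gained by moving the control? To our knowledge, the optimal rate was not known even for controls acting on all of $\Omega$. We determine it for the following class of media, which is assumed throughout.

\begin{assumption}\label{medium}
There is a positive Borel measure $\mu$ on $(0,\infty)$, with $\int(1+\gamma)^{-1}d\mu<\infty$, such that
$$
M(t)=\int e^{-\gamma t}d\mu(\gamma),\qquad B(t,x)=\int e^{-\gamma t}K(\gamma,x)\,d\mu(\gamma).
$$
The matrices $A(x)$ and $K(\gamma,x)$ are real, symmetric, Borel measurable, bounded and uniformly positive definite. The memory is long, in the sense that
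\begin{equation}\label{long}
\int_0^\infty t^mM(t)\,dt=\infty\quad\mbox{for some integer }m\ge0.
\end{equation}
\end{assumption}

The main examples are the \emph{power laws} $M(t)=t^{-\alpha}$, $0<\alpha<1$, and $M(t)=(1+t)^{-\alpha}$, $\alpha>0$. The memory is stored in the variables
\begin{equation}\label{z}
z_\gamma(t)=\int_0^te^{-\gamma(t-s)}y(s)\,ds,
\end{equation}
and the distance to equilibrium is measured by the energy
$$
E(t)=\int_\Omega|y(t)|^2dx+\int\!\!\int_\Omega K(\gamma,x)\nabla z_\gamma(t)\cdot\nabla z_\gamma(t)\,dx\,d\mu(\gamma).
$$
For \eqref{zero}, the last integrand is replaced by $|z_\gamma(t)|^2$.

\begin{definition}\label{rate}
A rate is a continuous nondecreasing function $\phi:[0,\infty)\to[0,\infty)$ such that $r\mapsto\phi(e^r)$ is convex, and $\phi(t)/\log t\to\infty$, $\phi(t)/t\to0$ as $t\to\infty$. The equation is stabilizable at the rate $\phi$ if for each $y_0\in L^2(\Omega)$ there is a control with
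$$
e^{\phi}u\in L^2(Q)\qquad\mbox{and}\qquad E(t)=O(e^{-2\phi(t)}).
$$
\end{definition}

The main result of this paper (Theorem \ref{main}) is that the attainable rates are exactly those with
\begin{equation}\label{krein}
\int_1^\infty\frac{\phi(t)}{t^{3/2}}\,dt<\infty .
\end{equation}
If \eqref{krein} fails, no control of any size or support achieves the rate for any $y_0\ne0$. If it holds, the rate is achieved from every region that sweeps $\Omega$ at regular intervals, by a control $u=g(t,x)y_0(x)$ with $g$ independent of $a$, $A$, $K$ and $\mu$. Thus a small ball moving arbitrarily slowly attains the same rates as a control acting everywhere. By contrast, no nonzero uncontrolled solution has energy decaying faster than all powers of $t$. We complete this result in three directions.

\begin{itemize}
\item For any measurable region, we describe the initial data for which a control with $e^\phi u\in L^2(Q)$ can produce superpolynomial decay. We also compute the optimal control and its exact cost (Theorem \ref{dual}).
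\item For power laws, a sweeping region and $y_0\ne0$, the least energy reachable at a large time $T$ under a prescribed $L^2$ bound on the control lies between $e^{-C\sqrt T}$ and $e^{-c\sqrt T}$ (Theorem \ref{finite}).
\item In the parabolic case with a sweeping region, \eqref{krein} remains the exact condition when a bounded potential of any sign is added, provided $M\notin L^1(0,\infty)$ (Theorem \ref{potential}). If instead a dissipative, globally Lipschitz $C^2$ nonlinearity is added, the rate $t^\beta$ is attainable exactly when $\beta<1/2$ (Theorem \ref{semi}).
\end{itemize}

To see where \eqref{krein} comes from, suppose that $y$ decays rapidly and $M$ is a power law. Taylor's formula gives the asymptotic expansion
\begin{equation}\label{taylor}
\int_0^tM(t-s)y(s)\,ds\sim\sum_{k\ge0}\frac{(-1)^k}{k!}M^{(k)}(t)\int_0^\infty s^ky(s)\,ds,\qquad t\to\infty.
\end{equation}
This is analogous to the expansion of heat flows in terms of spatial moments in \cite{DZ}. Each algebraic term is removed by a constraint of the form \eqref{mtype}, on the half-line, with a polynomial $\widetilde M$. So the freedom in \cite{CZZ} to take $\widetilde M\ne M$ is what is needed, but all polynomials must be used at once. A nonzero function whose moments all vanish cannot decay arbitrarily fast, and \eqref{krein} is the threshold found by Carleman and Krein in the theory of moments (see \cite{Akh,Koo}). We show that the equation, which need not be diagonalizable or parabolic, imposes no further restriction on the rate, and that the moment conditions can be met separately at each $x$ during the visits of the control.

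The paper is arranged as follows. Section \ref{abstract} turns moment conditions into decay for a class of semigroups. Section \ref{scalar} contains the facts we need about functions of time alone. In Section \ref{heat} we prove the results on \eqref{flux} and \eqref{zero}, and in Section \ref{pert} we add potentials and nonlinearities. Section \ref{comments} lists some open questions.

\section{Abstract decay estimates under moment conditions}\label{abstract}

In this section $\cA$ generates a $C_0$-semigroup on a complex Hilbert space $X$, and we consider mild solutions of
\begin{equation}\label{abs}
Y_t=\cA Y+F,\qquad Y(0)=Y_0.
\end{equation}
We write $R(p)=(p-\cA)^{-1}$ and $d(p)=\operatorname{dist}(p,(-\infty,0])$. The letters $C$ and $c$ denote positive constants whose values may change.

\begin{assumption}\label{res}
There are $\delta\in(0,1]$ and $C_0>0$ such that $\|e^{t\cA}\|\le e^{C_0t}$, the set $\cG=\{\Re p\ge-\delta\}\setminus[-\delta,0]$ lies in the resolvent set of $\cA$, and
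$$
\|R(p)\|\le C_0\big(1+d(p)^{-1}\big),\qquad p\in\cG.
$$
\end{assumption}

This assumption is in force in the whole section, and the constants depend only on $\delta$, $C_0$ and, where it appears, $\phi$. The first lemma follows the usual proof of the Gearhart--Pr\"uss theorem (see \cite[Chapter V]{EN}).

\begin{lemma}\label{hankel}
For any path $\Gamma$ in $\cG$ from $-\delta-i$ to $-\delta+i$,
$$
\Big\|e^{t\cA}-\frac1{2\pi i}\int_\Gamma e^{pt}R(p)\,dp\Big\|\le Ce^{-\delta t},\qquad t\ge0.
$$
\end{lemma}

\begin{proof}
The integral does not depend on $\Gamma$, and the claim is clear for $t\le1$. Let $Y\in D(\cA)$ and $Y'\in X$ be unit vectors. By Plancherel's theorem, $R(p)Y$ and $R(p)^*Y'$ have $L^2$ norms at most $C$ on the line $\Re p=C_0+1$. By the resolvent identity, the same holds on the half-lines $\Re p=-\delta$, $|\Im p|\ge1$. Hence $(R(p)^2Y,Y')$ has $L^1$ norm at most $C$ on this line and these half-lines. It tends to $0$ uniformly as $|\Im p|\to\infty$ in the strip between them, because $R(p)Y=p^{-1}(Y+R(p)\cA Y)$.

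This function is the Laplace transform of $t(e^{t\cA}Y,Y')$. Inverting the transform, shifting the contour and using the density of $D(\cA)$, we obtain, in operator norm,
$$
te^{t\cA}=\frac1{2\pi i}\int_\Gamma e^{pt}R(p)^2dp+O(e^{-\delta t}).
$$
Since $R^2=-R'$ and the endpoints of $\Gamma$ have real part $-\delta$, an integration by parts gives the claim for $t\ge1$.
\end{proof}

Next we approximate the kernel of Duhamel's formula by polynomials on the whole half-line.

\begin{lemma}\label{poly}
For each $t\ge1$ and each integer $m\ge0$ there is a polynomial $\mathcal P$ of degree less than $m$, with coefficients in $\mathcal L(X)$, such that
$$
\begin{array}{ll}
\|e^{(t-s)\cA}-\mathcal P(s)\|\le Ct\big[(s/t)^m+e^{-\delta(t-s)}\big],\quad&0\le s\le t,\\[2mm]
\|\mathcal P(s)\|\le Ct\,(s/t)^{m-1},&s>t.
\end{array}
$$
\end{lemma}

\begin{proof}
Take for $\Gamma$ the polygonal line with successive vertices
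$$
-\delta-i,\quad-\delta-i/t,\quad(1-i)/t,\quad(1+i)/t,\quad-\delta+i/t,\quad-\delta+i,
$$
and let $\Gamma'$ consist of its three middle segments. The length of $\Gamma$ is bounded, and $\|R(p)\|\le Ct$ on it. By Lemma \ref{hankel}, for $s\le t$,
$$
e^{(t-s)\cA}=\frac1{2\pi i}\int_{\Gamma'}e^{pt}e^{-ps}R(p)\,dp+O(te^{-\delta(t-s)}).
$$
Define $\mathcal P(s)$ by replacing $e^{-ps}$ in this integral with $\sum_{k<m}(-ps)^k/k!$. We have
$$
\sum_{k\ge m}\frac{|ps|^k}{k!}\le\Big(\frac st\Big)^me^{|p|t}\quad(s\le t),\qquad
\sum_{k<m}\frac{|ps|^k}{k!}\le\Big(\frac st\Big)^{m-1}e^{|p|t}\quad(s>t).
$$
Both estimates follow, since $(\Re p+|p|)t\le3$ on $\Gamma'$.
\end{proof}

We now choose the degree. Let $\phi$ be a rate and $t\ge1$. Put $N=t\phi'_+(t)$ and $m=\lfloor N\rfloor$. Convexity gives $(s/t)^N\le e^{\phi(s)-\phi(t)}$ for all $s>0$. Considering separately $s\le1$, $1\le s\le t$ and $s\ge t$, we deduce
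\begin{equation}\label{weight}
\Big(\frac st\Big)^m\le\frac{Ct}{1+s}\,e^{\phi(s)-\phi(t)}\quad(0\le s\le t),\qquad
\Big(\frac st\Big)^m\le e^{\phi(s)-\phi(t)}\quad(s\ge t).
\end{equation}

\begin{proposition}\label{decay}
Let $\phi$ be a rate and $(1+t)^{-1}e^{\phi}F\in L^1(0,\infty;X)$. Suppose that $P(0)Y_0+\int_0^\infty P(s)F(s)\,ds=0$ for every scalar polynomial $P$. Then the solution of \eqref{abs} satisfies
$$
\|Y(t)\|\le C(1+t)^2e^{-\phi(t)}\Big(\|Y_0\|+\int_0^\infty\frac{e^{\phi(s)}}{1+s}\|F(s)\|\,ds\Big),\qquad t\ge0.
$$
\end{proposition}

\begin{proof}
We may assume $t\ge1$. Take $m$ as in \eqref{weight} and $\mathcal P$ from Lemma \ref{poly}. Set $\mathcal K(s)=e^{(t-s)\cA}-\mathcal P(s)$ for $s\le t$, and $\mathcal K(s)=-\mathcal P(s)$ for $s>t$. By the moment conditions,
$$
Y(t)=\mathcal K(0)Y_0+\int_0^\infty\mathcal K(s)F(s)\,ds.
$$
Since $s\phi'_+(s)\le\phi(es)=o(s)$, we have $\phi(t)-\phi(s)\le C+\delta(t-s)$ for $s\le t$. Together with \eqref{weight}, this gives $\|\mathcal K(s)\|\le Ct^2(1+s)^{-1}e^{\phi(s)-\phi(t)}$ for all $s\ge0$.
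\end{proof}

\section{The scalar case}\label{scalar}

We first show that long memory forces the moment conditions.

\begin{lemma}\label{moments}
Let $\eta\in C([0,\infty))$ and $\eta_\gamma(t)=\int_0^te^{-\gamma(t-s)}\eta(s)\,ds$. If
$$
|\eta(t)|^2+\int|\eta_\gamma(t)|^2d\mu(\gamma)=O(t^{-N})\quad\mbox{for every }N,
$$
then $\int_0^\infty s^k\eta(s)\,ds=0$ for every integer $k\ge0$.
\end{lemma}

\begin{proof}
Otherwise, let $m_k$ be the first nonzero moment. Expanding $e^{\gamma s}$ to order $k$, we find, uniformly for $0<\gamma\le1/t$,
$$
e^{\gamma t}\eta_\gamma(t)=\int_0^te^{\gamma s}\eta(s)\,ds=\frac{\gamma^k}{k!}m_k+O(t^{-k-1}).
$$
For large $t$, it follows that $|\eta_\gamma(t)|\ge ct^{-k}$ when $1/(2t)\le\gamma\le1/t$. So $\mu([1/(2t),1/t])=O(t^{-N})$ for every $N$. Summing over dyadic intervals, we see that $\int_0^\infty t^mM\,dt=m!\int\gamma^{-m-1}d\mu$ is finite for every $m\ge0$. This contradicts \eqref{long}.
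\end{proof}

The next two lemmas are versions of the two classical halves of Bernstein's weighted approximation problem (see \cite[Chapter VI]{Koo}). We prove them in the form required here.

\begin{lemma}\label{unique}
Let $\phi$ be a rate for which \eqref{krein} fails. If $\eta\in C([0,\infty))$ satisfies $|\eta|\le Ce^{-\phi}$ and all its moments vanish, then $\eta=0$.
\end{lemma}

\begin{proof}
For $\zeta\notin[0,\infty)$ and every integer $m\ge0$, the moment conditions give
$$
S(\zeta):=\int_0^\infty\frac{\eta(s)}{s-\zeta}\,ds=\int_0^\infty\Big(\frac s\zeta\Big)^m\frac{\eta(s)}{s-\zeta}\,ds.
$$
Let $\zeta=-(1+w)^2$ with $\Re w\ge0$. Then $t:=|\zeta|\ge1$ and $|s-\zeta|=|1+w+i\sqrt s|\,|1+w-i\sqrt s|\ge1$. Using \eqref{weight} for the rate $\phi/2$, we get $|S(\zeta)|\le Cte^{-\phi(t)/2}\le Ce^{-\phi(t)/4}$.

Thus $G(w)=S(-(1+w)^2)$ is bounded and holomorphic in the right half-plane, and $\log|G(i\sigma)|\le C-\phi(1+\sigma^2)/4$. As \eqref{krein} fails, $\int_\R(1+\sigma^2)^{-1}\log|G(i\sigma)|\,d\sigma=-\infty$. Therefore $G=0$. Hence $S=0$, and $\eta=0$ by the Stieltjes inversion formula.
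\end{proof}

We shall use twice the following elementary inequality on an interval $I$ of length $L$:
\begin{equation}\label{sample}
\int_I|G|^2\le2L\min_I|G|^2+2L^2\int_I|G'|^2.
\end{equation}

\begin{lemma}\label{obs}
Let $\phi$ be a rate satisfying \eqref{krein}. Let $\cT\subset(0,\infty)$ be measurable, with $|\cT\cap(s,s+T_0)|\ge\tau>0$ for all $s\ge0$. There is $C=C(\phi,T_0,\tau)$ such that every polynomial $P$ satisfies
\begin{equation}\label{polyobs}
|P(t)|^2\le Ce^{2\phi(t)}\int_\cT|P(s)|^2e^{-2\phi(s)}ds
\end{equation}
at $t=0$. If $\phi(t)=bt^\beta$, with $b>0$ and $0<\beta<1/2$, then \eqref{polyobs} holds for all $t\ge0$.
\end{lemma}

\begin{proof}
Put $L=\sqrt{T_0}$ and $\sigma=1/(2L)$. The function $\phi(w^2)$ is nondecreasing for $w\ge0$, and $\int_1^\infty\phi(w^2)w^{-2}dw<\infty$. By a theorem of Paley and Wiener (see \cite[Section IV.D]{Koo}), there is then an entire function $\Psi$ of exponential type at most $\sigma$, with $\Psi(0)=1$ and $|\Psi(w)|\le Ce^{-\phi(w^2)}$ on $\R$.

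Set $G(w)=P(w^2)\Psi(w-\sqrt t)$. In both cases of the statement, $\phi(w^2)\le\phi(t)+\phi((w-\sqrt t)^2)$ for real $w$. Hence
$$
|G(\pm\sqrt s)|\le Ce^{\phi(t)}|P(s)|e^{-\phi(s)},\qquad s\ge0.
$$
In particular $G\in L^2(\R)$, and its Fourier transform is supported in $[-\sigma,\sigma]$. Consequently $\|G'\|_{L^2}\le\sigma\|G\|_{L^2}$ and $|P(t)|^2=|G(\sqrt t)|^2\le\sigma\|G\|_{L^2}^2$.

Sum \eqref{sample} over the intervals $I_k=[kL,(k+1)L]$, $k\in\mathbb Z$, and absorb the derivative term. The image of $I_k$ under $w\mapsto w^2$ has length at least $T_0$, so it meets $\cT$ in a set of measure at least $\tau$. Therefore
$$
\|G\|_{L^2}^2\le4L\sum_k\min_{I_k}|G|^2\le\frac{4L}\tau\int_\cT\big(|G(\sqrt s)|^2+|G(-\sqrt s)|^2\big)ds,
$$
and \eqref{polyobs} follows.
\end{proof}

\section{Stabilization of heat equations with long memory}\label{heat}

\subsection{Preliminaries on the state space}

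We use the description of completely monotone memory by the variables \eqref{z}, as in \cite{DM,Sta}. All spaces are complexified. Let $H=L^2(\Omega)$, with norm $|\cdot|$, and $V=H_0^1(\Omega)$. For \eqref{flux}, set
$$
W=V,\qquad\fa(v,w)=a\int_\Omega A\nabla v\cdot\nabla\bar w\,dx,\qquad k_\gamma(v,w)=\int_\Omega K(\gamma,x)\nabla v\cdot\nabla\bar w\,dx.
$$
For \eqref{zero}, set $W=H$, $\fa(v,w)=\int_\Omega\nabla v\cdot\nabla\bar w\,dx$ and $k_\gamma(v,w)=(v,w)$. We abbreviate $\fa(v,v)$ to $\fa(v)$, and likewise for $k_\gamma$. Let $Z=L^2(\mu;W)$, with $\|z\|^2=\int k_\gamma(z_\gamma)d\mu$. Finally, let $X=H\times Z$, and $Jv=(v,0)$ for $v\in H$.

Suppose that $y\in V$, $z\in Z$ and $y-\gamma z\in Z$. Then $z\in L^1(\mu;W)$, because $\mu$ is finite on $(0,1]$, while on $(1,\infty)$ we can write $z=\gamma^{-1}y-\gamma^{-1}(y-\gamma z)$. Such a pair belongs to $D(\cA)$ if there is $w\in H$ with
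$$
\fa(y,v)+\int k_\gamma(z_\gamma,v)\,d\mu=-(w,v),\qquad\forall\,v\in V,
$$
and then $\cA(y,z)=(w,y-\gamma z)$.

\begin{proposition}\label{gen}
The operator $\cA$ generates a contraction semigroup on $X$ and satisfies Assumption \ref{res}.
\end{proposition}

\begin{proof}
Let $Y=(y,z)\in D(\cA)$ and $(p-\cA)Y=F=(h_0,h)$. In particular,
\begin{equation}\label{second}
(p+\gamma)z_\gamma=y+h_\gamma.
\end{equation}
Put $\Theta=\int k_\gamma(z_\gamma,y)d\mu$ and $\fd=\int\gamma k_\gamma(z_\gamma)d\mu$. Testing the two components with $y$ and $z$, we find that $\fd$ is finite and
$$
p|y|^2+\fa(y)+\Theta=(h_0,y),\qquad p\|z\|^2+\fd-\overline\Theta=(h,z)_Z.
$$
Adding the real parts and subtracting the imaginary parts, we obtain
\begin{gather}
\Re p\,\|Y\|^2+\fa(y)+\fd=\Re(F,Y),\label{real}\\
|\Im p|\;\big||y|^2-\|z\|^2\big|\le\|F\|\,\|Y\|.\label{imag}
\end{gather}
By \eqref{real}, $\cA$ is dissipative. For $p=1$, eliminating $z$ by \eqref{second} leaves a coercive problem for $y\in V$, which the Lax--Milgram lemma solves for every $F$. So $\cA$ generates a contraction semigroup.

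For $\gamma_0>0$ and $\Im p\ne0$, using \eqref{second} on $(0,\gamma_0)$, we have
\begin{equation}\label{split}
\|z\|^2\le\frac{\fd}{\gamma_0}+\frac C{|\Im p|^2}\Big(\mu((0,\gamma_0))\,|y|_V^2+\|F\|^2\Big).
\end{equation}
We claim that, for $|\Re p|\le1$,
\begin{equation}\label{min}
\min(|y|^2,\|z\|^2)\le C\big(\fa(y)+\fd+\|F\|^2\big).
\end{equation}
In the parabolic case this is Poincar\'e's inequality. If $a=0$, fix $\gamma_0$ with $\mu([\gamma_0,2\gamma_0])>0$. Using \eqref{second} on this interval, we get $|y|_V^2\le C((1+|p|^2)\fd+\|F\|^2)$. This proves \eqref{min} for $|\Im p|\le1$. For $|\Im p|\ge1$, we insert it into \eqref{split}.

Since $\|Y\|^2=2\min(|y|^2,\|z\|^2)+\big||y|^2-\|z\|^2\big|$, it follows from \eqref{real}, \eqref{imag} and \eqref{min} that
$$
\|Y\|^2\le C|\Re p|\,\|Y\|^2+C\|F\|^2+\big(C+|\Im p|^{-1}\big)\|F\|\,\|Y\|.
$$
For small $\delta$, we conclude that $\|Y\|\le C(1+|\Im p|^{-1})\|F\|$ on the two half-strips $|\Re p|\le\delta$, $\pm\Im p>0$. Each half-strip is connected and meets the resolvent set, and the norm of the resolvent blows up at the boundary of that set. So both lie in the resolvent set. We finish by using $\|R(p)\|\le1/\Re p$ for $\Re p>0$.
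\end{proof}

For $u\in L^1_{\rm loc}([0,\infty);H)$, the solution of \eqref{flux} or \eqref{zero} is the mild solution $Y=(y,z)$ of \eqref{abs} with $Y_0=Jy_0$ and $F=Ju$. It satisfies $Y(t)=Jy_0+\cA\int_0^tY+J\int_0^tu$. The second component of this identity gives \eqref{z}, and the first is the weak form of the equation, integrated in time. Moreover, $E(t)=\|Y(t)\|^2$.

\subsection{Duality and the optimal control}

Let $\cT_x=\{t>0:x\in\omega(t)\}$ be the set of times at which $x$ is controlled. For a rate $\phi$, put $d\nu_x=\chi_{\cT_x}e^{-2\phi}dt$ and
$$
\Lambda_\phi(x)=\sup\Big\{|P(0)|^2:\ P\mbox{ a polynomial},\ \int|P|^2d\nu_x\le1\Big\}\in(0,\infty].
$$
This is the best constant in an observability inequality for polynomials. If $|\cT_x|=0$, it is infinite. Otherwise, let $(P_k^x)_{k\ge0}$ be the orthonormal polynomials of $\nu_x$. Their coefficients are measurable in $x$, and $\Lambda_\phi(x)=\sum_kP_k^x(0)^2$.

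\begin{theorem}\label{dual}
Let the control region be any measurable set, $\phi$ a rate and $y_0\in L^2(\Omega)$. The following are equivalent.

(i) There is a control with $e^\phi u\in L^2(Q)$ such that $E(t)=O(t^{-N})$ for every $N$.

(ii) There is a control with $e^\phi u\in L^2(Q)$ such that $E(t)=O(t^4e^{-2\phi(t)})$.

(iii) $\int_\Omega\Lambda_\phi(x)|y_0(x)|^2dx<\infty$, with the convention $\infty\cdot0=0$.

The controls in (i) and (ii) are the same. The minimum of $\|e^\phi u\|_{L^2(Q)}^2$ among them is the integral in (iii). It is attained only by
\begin{equation}\label{optimal}
u(t,x)=-y_0(x)\,\chi_{\omega(t)}(x)\,e^{-2\phi(t)}\sum_{k\ge0}P_k^x(0)P_k^x(t),
\end{equation}
where $u(\cdot,x)=0$ if $y_0(x)=0$.
\end{theorem}

\begin{proof}
Let $e^\phi u\in L^2(Q)$, and consider the conditions
\begin{equation}\label{mom}
P(0)y_0+\int_0^\infty P(t)u(t)\,dt=0\quad\mbox{for every polynomial }P.
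\end{equation}
By Propositions \ref{decay} and \ref{gen} and the Cauchy--Schwarz inequality, they imply
\begin{equation}\label{bound}
E(t)^{1/2}\le C(1+t)^2e^{-\phi(t)}\big(|y_0|+\|e^\phi u\|_{L^2(Q)}\big).
\end{equation}
Then $u$ is as in (ii), and hence as in (i).

Conversely, let $u$ be as in (i), and set $(y^k,z^k)=\int_0^\infty t^kY(t)dt$. Lemma \ref{moments}, applied to $\eta=(y,v)$ for $v\in H$, shows that $y^k=0$ for all $k$. Testing \eqref{abs} with $t^k$ times an element of $D(\cA^*)$, we see that $(0,z^k)\in D(\cA)$ and
$$
\cA(0,z^0)=-J\Big(y_0+\int_0^\infty u\,dt\Big),\qquad\cA(0,z^k)=-k(0,z^{k-1})-J\int_0^\infty t^ku\,dt\quad(k\ge1).
$$
The second components read $\gamma z^0=0$ and $\gamma z^k=kz^{k-1}$, so all the $z^k$ vanish. The first components then give \eqref{mom}.

It remains to solve \eqref{mom}. If $u$ is a solution, the Cauchy--Schwarz inequality gives
$$
\Lambda_\phi(x)|y_0(x)|^2\le\int_0^\infty e^{2\phi(t)}|u(t,x)|^2dt\quad\mbox{for a.e. }x.
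$$
This yields (iii) and the lower bound for the cost. If (iii) holds, the terms of \eqref{optimal} are orthogonal for the norm $\|e^\phi\cdot\|_{L^2(Q)}$, and their squared norms add up to the integral in (iii). The sum satisfies \eqref{mom}, since $P(0)=\sum_kP_k^x(0)\int PP_k^x\,d\nu_x$. The minimizer is unique by strict convexity.
\end{proof}

\begin{remark}\label{riesz}
Suppose that $|\cT_x|>0$. Since $\nu_x$ has no atom at $0$, we have $\Lambda_\phi(x)<\infty$ exactly when the Hamburger moment problem of $\nu_x$ is indeterminate. In that case, by a theorem of M.~Riesz, $\sum_k|P_k^x(\zeta)|^2\le C_{x,\varepsilon}e^{\varepsilon|\zeta|}$ on $\mathbb C$ for every $\varepsilon>0$. Both facts can be found in \cite[Chapter 2]{Akh}.

If $\omega(t)\equiv\omega$, then $\Lambda_\phi=\infty$ outside $\omega$. So (i) fails, for every rate, unless $y_0$ vanishes outside $\omega$. The choice $\omega=\emptyset$ gives the statement on uncontrolled solutions made in the introduction.
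\end{remark}

\subsection{The optimal rate}

We say that the control region \emph{sweeps} $\Omega$ if it satisfies the following condition. It is the moving observation condition of \cite{WZZ}, repeated in time.

\begin{assumption}\label{sweep}
There are $T_0,\tau>0$ such that, for a.e. $x\in\Omega$, $|\cT_x\cap(t,t+T_0)|\ge\tau$ for all $t\ge0$.
\end{assumption}

For example, one may take the intersection of $\Omega$ with a ball of any radius $r$, whose centre moves continuously and periodically and passes within $r/2$ of every point of $\Omega$.

\begin{theorem}\label{main}
Consider \eqref{flux} or \eqref{zero} under Assumption \ref{medium}, and let $\phi$ be a rate.

(i) If \eqref{krein} fails, then for every $y_0\ne0$ and every $u\in L^1_{\rm loc}([0,\infty);L^2(\Omega))$,
$$
\limsup_{t\to\infty}e^{2\phi(t)}E(t)=\infty.
$$

(ii) If \eqref{krein} and Assumption \ref{sweep} hold, there is a function $g(t,x)$, depending only on $\phi$ and $\omega(\cdot)$, such that for every $y_0\in L^2(\Omega)$ the control $u=gy_0$ satisfies
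$$
\|e^\phi u\|_{L^2(Q)}^2+\sup_{t\ge0}e^{2\phi(t)}E(t)\le C|y_0|^2.
$$
\end{theorem}

\begin{proof}
(i) Suppose that $E=O(e^{-2\phi})$. By Lemma \ref{moments}, all the moments of $\eta=(y,y_0)$ vanish. By Lemma \ref{unique}, $\eta=0$. Hence $|y_0|^2=\eta(0)=0$.

(ii) By Lemma \ref{obs}, $\Lambda_{2\phi}\in L^\infty(\Omega)$. Take the control \eqref{optimal} for the rate $2\phi$. Then use \eqref{bound} and the boundedness of $(1+t)^2e^{-\phi(t)}$.
\end{proof}

For instance, the rate $t^\beta$ is attainable exactly when $\beta<1/2$. A rate equal to $\sqrt t/(\log t)^\sigma$ for large $t$ is attainable exactly when $\sigma>1$. For periodic motions, the geometric condition is also necessary.

\begin{corollary}
Let $\omega(\cdot)$ be $T_0$-periodic. Then \eqref{flux} or \eqref{zero} is stabilizable at the rate $\phi$ if and only if \eqref{krein} holds and $\operatorname{ess\,inf}_{x\in\Omega}|\cT_x\cap(0,T_0)|>0$.
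\end{corollary}

\begin{proof}
Only the necessity of the last condition is left. By Theorem \ref{dual}, stabilizability makes $\Lambda_\phi|y_0|^2$ integrable for every $y_0\in L^2(\Omega)$. So $\Lambda_\phi\in L^\infty(\Omega)$. Testing with constant polynomials, we get $\Lambda_\phi(x)^{-1}\le|\cT_x\cap(0,T_0)|\sum_{k\ge0}e^{-2\phi(kT_0)}$.
\end{proof}

\begin{remark}
For moving controls, the obstruction is already visible in the temperature. Consider \eqref{zero} with a power law. Let $O\subset\Omega$ be an open set that is free of control during intervals $(t_j,t_j+\tau_0)$, where $t_j\to\infty$ and $\tau_0>0$. Suppose that $|y(t)|=O(e^{-\phi(t)})$ and that \eqref{krein} fails. For $v\in C_c^\infty(O)$ and $\eta=(y,v)$, the equation gives $\int_{t_j}^{t_j+\tau_0}M*\eta\,dt=O(e^{-\phi(t_j)})$. By \eqref{taylor}, all the moments of $\eta$ vanish. Lemma \ref{unique} then shows that $y_0=0$ in $O$.
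\end{remark}

\subsection{Finite time horizons}

Fix $y_0\ne0$ and $\rho>0$, and set
$$
E_{\min}(T)=\inf\big\{E(T):\ \|u\|_{L^2((0,T)\times\Omega)}\le\rho|y_0|\big\}.
$$

\begin{theorem}\label{finite}
(i) Under Assumption \ref{sweep}, there are $c,T_1>0$, independent of $y_0$, such that $E_{\min}(T)\le e^{-c\sqrt T}|y_0|^2$ for $T\ge T_1$.

(ii) Suppose that $d\mu\ge c_0\gamma^\kappa d\gamma$ near $0$ for some $c_0,\kappa>0$, as is the case for power laws. Then, for any control region, there are $C,T_2>0$, which may depend on $y_0$, such that $E_{\min}(T)\ge e^{-C\sqrt T}|y_0|^2$ for $T\ge T_2$.
\end{theorem}

\begin{proof}
(i) Let $T\ge2T_0$, and let $\ell\in[T/4,T/2]$ be a multiple of $T_0$. Put $m=\lfloor\epsilon\sqrt T\rfloor$, with $\epsilon$ to be chosen. A polynomial $P$ of degree less than $m$ satisfies
$$
|P(0)|^2\le\frac{m^2}\ell\|P\|_{L^2(0,\ell)}^2,\qquad\|P'\|_{L^2(0,\ell)}\le\frac{Cm^2}\ell\|P\|_{L^2(0,\ell)}.
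$$
The first inequality follows by expanding in Legendre polynomials. The second is Markov's inequality in $L^2$ (see \cite{HST}).

Sum \eqref{sample} over consecutive intervals of length $T_0$. Since $m^2/\ell\le4\epsilon^2$, the derivative term is absorbed when $\epsilon$ is small. For $\epsilon=\epsilon(T_0,\tau,\rho)$ small enough, we get
$$
|P(0)|^2\le\frac{16\epsilon^2T_0}\tau\int_{\cT_x\cap(0,\ell)}|P|^2dt\le\rho^2\int_{\cT_x\cap(0,\ell)}|P|^2dt.
$$
Now repeat the construction \eqref{optimal}, with Lebesgue measure on $\cT_x\cap(0,\ell)$ in place of $\nu_x$, and with the sum restricted to $k<m$. The resulting control is supported in $t\le T/2$, has norm at most $\rho|y_0|$, and satisfies \eqref{mom} for degrees less than $m$. By Lemma \ref{poly},
$$
\|Y(T)\|\le CT\big(2^{-m}+e^{-\delta T/2}\big)(1+\rho\sqrt T)|y_0|,
$$
which proves (i).

(ii) Assume $|y_0|=1$ and $\|u\|_{L^2}\le\rho$. Then $|y(t)|\le1+\rho\sqrt t$. Moreover, $\Re(y(t),y_0)\ge1/2$ on an interval $[0,t_0]$ independent of $u$. For $T\ge t_0$, consider the entire function
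$$
\Phi(p)=\int_0^Te^{-pt}(y(t),y_0)\,dt.
$$
These two bounds give a number $p_0\ge1$, independent of $u$ and $T$, with $|\Phi(p_0)|\ge1/(4p_0)$. On the circle $p(\theta)=p_0(1-e^{i\theta})$, $|\theta|\le\pi$, we have $\Re p\ge c\theta^2$, and so $|\Phi|\le C|\theta|^{-3}$. Hence the mean of $\log^+|\Phi|$ on this circle is at most a constant $C_1$ independent of $u$ and $T$.

There are absolute constants $C$ and $\vartheta\in(0,1)$ such that every entire function $G$ satisfies
\begin{equation}\label{two}
\max_{|p|\le1}|G|\le C\|G\|_{L^2(-1,-1/2)}^{\vartheta}\Big(\max_{|p|\le4}|G|\Big)^{1-\vartheta}.
\end{equation}
To see this, apply the two-constants theorem in $\{|p|<4\}\setminus[-1,-1/2]$ to the primitive of $G$ vanishing at $-1$, and then use Cauchy's estimate.

Fix $\lambda\ge1$, and suppose that $E(T)\le e^{-2\lambda\sqrt T}$. Put $r=\vartheta\lambda/(8\sqrt T)$ and $G(p)=\Phi(rp)$. Since $\Phi(-\gamma)=e^{\gamma T}(z_\gamma(T),y_0)$, the hypothesis on $\mu$ gives, for large $T$,
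$$
\|G\|_{L^2(-1,-1/2)}^2\le Cr^{-\kappa-1}e^{2rT}E(T).
$$
Also, $|G(p)|\le CT^{3/2}e^{4rT}$ for $|p|\le4$. By \eqref{two}, for $T$ beyond a threshold independent of $u$,
$$
\max_{|p|\le r}|\Phi|\le CT^Ce^{4rT-\vartheta\lambda\sqrt T}\le e^{-\vartheta\lambda\sqrt T/4}.
$$
The arc $|\theta|\le r/p_0$ of the circle lies in $|p|\le r$. As $\log|\Phi|$ is subharmonic,
$$
-\log(4p_0)\le C_1-\frac r{\pi p_0}\cdot\frac{\vartheta\lambda\sqrt T}4=C_1-\frac{\vartheta^2\lambda^2}{32\pi p_0}.
$$
This is false if $\lambda$ was chosen large enough, and (ii) follows.
\end{proof}

The function $E_{\min}$ is nonincreasing. So, when both parts apply, the time needed to reach an energy level $\varepsilon$ is bounded above and below by constant multiples of $\log^2(1/\varepsilon)$ as $\varepsilon\to0$.

\section{Unstable and semilinear parabolic equations}\label{pert}

Throughout this section we are in the parabolic case, and Assumption \ref{sweep} holds.

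\subsection{Potentials of arbitrary sign}

With a potential, uncontrolled solutions may grow exponentially, and the control has to depend on the equation. The attainable rates, however, stay the same.

\begin{theorem}\label{potential}
Suppose that $M\notin L^1(0,\infty)$. Add a term $q(x)y$ to the left-hand side of the equation, where $q\in L^\infty(\Omega)$ is real. The resulting equation is stabilizable at the rate $\phi$ if and only if \eqref{krein} holds.
\end{theorem}

\begin{proof}
Necessity follows from Theorem \ref{main}(i), with $u-qy$ regarded as the control. For sufficiency, let $\cA_q=\cA-JqJ^*$. If $(p-\cA_q)Y=F$, then \eqref{second}, \eqref{imag} and \eqref{split} remain valid, while \eqref{real} gives
\begin{equation}\label{realq}
\Re p\,\|Y\|^2+\fa(y)+\fd\le\|q\|_\infty|y|^2+\|F\|\,\|Y\|.
\end{equation}

\emph{Step 1: large and small $p$.} The resolvent of $\cA_q$ is bounded for $\Re p\ge\|q\|_\infty+1$. In the strip $|\Re p|\le\|q\|_\infty+1$, \eqref{realq} gives $|y|_V^2+\fd\le C(\|Y\|^2+\|F\|^2)$. In \eqref{split}, take first $\gamma_0$ and then $|\Im p|$ large, to obtain $\|z\|^2\le\frac14(\|Y\|^2+\|F\|^2)$. By \eqref{imag}, $\|Y\|\le C\|F\|$ in this strip when $|\Im p|$ is large.

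For $p\notin(-\infty,0]$, \eqref{second} implies
$$
c|y|^2\int\frac{d\mu}{|p+\gamma|}\le|p|\,\|z\|^2+\fd+\frac{\|F\|^2}{d(p)}.
$$
Since $\int\gamma^{-1}d\mu=\int_0^\infty M\,dt=\infty$, the integral on the left tends to infinity as $p\to0$. Estimating $\fd$ by \eqref{realq}, we find
$$
|y|^2\le o(1)\Big(|p|\,\|Y\|^2+\|F\|\,\|Y\|+\frac{\|F\|^2}{d(p)}\Big),\qquad p\to0.
$$
Insert this into \eqref{imag} if $|\Im p|\ge\Re p$, and into \eqref{realq} otherwise. In both cases, $\|Y\|\le C\|F\|/d(p)$ for small $p$.

\emph{Step 2: spectral splitting.} The operator $J^*R(p)$ maps $X$ into $V$, so it is compact with values in $H$. By the analytic Fredholm theorem, the spectrum of $\cA_q$ in the interior of $\cG$ consists of isolated eigenvalues of finite algebraic multiplicity. By Step 1, after decreasing $\delta$, the spectrum in $\cG$ is a finite set of nonzero eigenvalues with nonnegative real parts. Let $\Pi$ be the corresponding Riesz projection. The part of $\cA_q$ in $\ker\Pi$ satisfies Assumption \ref{res}. On the finite-dimensional space $\Pi X$, the group $e^{-s\cA_q}$ grows at most polynomially as $s\to+\infty$.

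It suffices to find a control with $e^{2\phi}u\in L^2(Q)$ that satisfies \eqref{mom} and
\begin{equation}\label{modes}
\Pi Jy_0+\int_0^\infty e^{-s\cA_q}\Pi Ju(s)\,ds=0.
\end{equation}
Indeed, $(I-\Pi)Y(t)$ is then $O(e^{-\phi(t)})$ by Proposition \ref{decay}. The same is true of $\Pi Y(t)=-\int_t^\infty e^{(t-s)\cA_q}\Pi Ju(s)\,ds$. If $y_0$ is real, we may replace $u$ by its real part.

\emph{Step 3: the remaining conditions.} Define $\nu_x$ and $P_k^x$ with the rate $2\phi$. By Lemma \ref{obs}, $\Lambda_{2\phi}$ is bounded, so \eqref{mom} has a solution. Let $U_0$ be the space of controls with $e^{2\phi}u\in L^2(Q)$ and all moments equal to zero. We show that the integral in \eqref{modes} maps $U_0$ onto $\Pi X$.

If not, there is a nonzero $\zeta\in\Pi^*X$ such that $w(s)=J^*e^{-s\cA_q^*}\zeta$ satisfies $\int_0^\infty(u,w)ds=0$ for all $u\in U_0$. Let $w^\perp(\cdot,x)$ be the component of $w(\cdot,x)$ orthogonal to the polynomials in $L^2(\nu_x)$. The choice $u=\chi_{\omega(t)}e^{-4\phi}w^\perp\in U_0$ shows that $w^\perp=0$. By Remark \ref{riesz}, for a.e. $x$, the function $w(\cdot,x)$ agrees on a set of positive measure with an entire function of exponential type zero. But $w(\cdot,x)$ is an exponential polynomial with nonzero exponents. Hence $w=0$.

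It follows that $\ker J^*$ contains an eigenvector of $\cA_q^*$ with eigenvalue outside $(-\infty,0]$. Let $S(y,z)=(y,-z)$. By the definition of $\cA$, the form $(\cA_qY,SY')$ is Hermitian on $D(\cA)$. So $S\cA_qS\subset\cA_q^*$, with equality since both operators are generators. Thus $\cA_q$ also has such an eigenvector $(0,z)$. By \eqref{second}, $z=0$, a contradiction.
\end{proof}

\begin{remark}
Theorem \ref{potential} also gives the optimal rate for exponentially damped kernels such as $e^{-\gamma_*t}t^{-\alpha}$, with $\gamma_*>0$ and $0<\alpha<1$. Let $M\notin L^1(0,\infty)$, and multiply $M$ and $B$ by $e^{-\gamma_*t}$. Then $e^{\gamma_*t}y$ solves the original equation with $q=-\gamma_*$, and its energy is $e^{2\gamma_*t}E(t)$. So the decay $E(t)=O(e^{-2\gamma_*t-2\phi(t)})$ can be achieved from $y_0\ne0$ if and only if \eqref{krein} holds.
\end{remark}

\subsection{Semilinear equations}

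For a nonlinear equation, we let the solution evolve freely up to a large time $\ell$. We then cancel the moments of its whole past with a small control that varies on the time scale $\ell$. The point is to obtain estimates that are uniform in $\ell$.

\begin{theorem}\label{semi}
Let $f\in C^2(\R)$ have bounded derivative and satisfy $sf(s)\ge0$ for all $s$. Add $f(y)$ to the left-hand side of the equation, and consider real data of any size. For $0<\beta<1$, the resulting equation is stabilizable at the rate $t^\beta$ if and only if $\beta<1/2$.
\end{theorem}

\begin{proof}
Mild solutions are global and unique, since $f$ is Lipschitz. Necessity follows again from Theorem \ref{main}(i). For sufficiency, it is enough to attain, for each $\beta<1/2$ and each $y_0\ne0$, the rate $(t/\ell)^\beta$ for some $\ell$, because $\beta$ may be increased slightly beforehand.

We have $f(0)=0$ and $f'(0)\ge0$. Include the term $f'(0)y$ in the form $\fa$; Proposition \ref{gen} is unaffected. With $f_0(s)=f(s)-f'(0)s$ and $\theta=1+1/n$, we then have
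\begin{equation}\label{f0}
|f_0'(s)|\le C\min(1,|s|)\le C|s|^{\theta-1}.
\end{equation}

\emph{Step 1: two linear estimates.} Let $Y_t=\cA Y+J\xi$ on an interval $I=(t_1,t_2)$. We combine the energy inequality with the Gagliardo--Nirenberg and Poincar\'e inequalities, in the form $\int_\Omega|v|^{2\theta}dx\le C|v|_V^2|v|^{2/n}$. This gives
\begin{equation}\label{energy}
\sup_I\|Y\|+\|y\|_{L^{2\theta}(I\times\Omega)}\le C\big(\|Y(t_1)\|+\|\xi\|_{L^2(I;H)}\big),
\end{equation}
with $C$ independent of $I$. We also have
\begin{equation}\label{smooth}
\|e^{t\cA}J\|\le Ct^{-1/2}.
\end{equation}
Indeed, \eqref{real} gives $\|R(r)J\|\le Cr^{-1/2}$ for $r>0$. From $R(p)J=[I+(|p|-p)R(p)]R(|p|)J$ we get $\|R(p)J\|\le C|p|^{-1/2}$ when $p\in\cG$, $|p|\le2$ and $|\arg p|\le3\pi/4$. So the path in Lemma \ref{hankel}, applied to $e^{t\cA}J$, can be deformed into the two segments joining $-\delta\pm i$ to $0$. This yields \eqref{smooth}.

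\emph{Step 2: the free solution.} Let $\bar Y=(\bar y,\bar z)$ be the semilinear solution with $u=0$. By the sign condition, $\bar y\in L^2(0,\infty;V)$. So $\bar\xi=-f_0(\bar y)\in L^2(Q)$. We claim that
$$
\varepsilon_\ell:=\|\bar Y(\ell)\|+\ell^{-1/2}\big(|y_0|+\|\bar\xi\|_{L^1(0,\ell;H)}\big)\longrightarrow0\qquad(\ell\to\infty).
$$
Split $\bar\xi$ at a fixed time $t_1$. By \eqref{smooth}, the contributions of $y_0$ and of the first part tend to zero. By \eqref{energy} and the Cauchy--Schwarz inequality, the second part contributes at most $C\|\bar\xi\|_{L^2(t_1,\infty;H)}$. Letting $t_1\to\infty$ proves the claim.

\emph{Step 3: cancelling the moments.} Fix $b\in(1,\theta)$ and put $\phi(t)=bt^\beta$. Let $\ell\ge1$ be a multiple of $T_0$. From now on, all constants are independent of $\ell$. For a source $\xi$, suppose that
$$
N:=\ell^{-1/2}\Big(|y_0|+\int_0^\infty e^{\phi(t/\ell)}|\xi(t)|\,dt\Big)<\infty.
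$$
Let $P_k^x$ now be orthonormal for $e^{-2\phi(t/\ell)}dt$ on $\cT_x\cap(\ell,\infty)$. The set $\{s>1:\ell s\in\cT_x\}$ has measure at least $\tau/T_0$ in each subinterval of $(0,\infty)$ of length $2$. So Lemma \ref{obs} gives $\sum_kP_k^x(t)^2\le C\ell^{-1}e^{2\phi(t/\ell)}$ for all $t\ge0$. For $t\in\cT_x\cap(\ell,\infty)$, define
$$
u(t,x)=-e^{-2\phi(t/\ell)}\sum_kP_k^x(t)\Big(P_k^x(0)y_0(x)+\int_0^\infty P_k^x(s)\xi(s,x)\,ds\Big),
$$
and set $u=0$ elsewhere. This control is linear in $(y_0,\xi)$, and $\xi+u$ satisfies \eqref{mom}. By Minkowski's inequality,
\begin{equation}\label{uN}
\|e^{\phi(t/\ell)}u\|_{L^2(Q)}\le CN.
\end{equation}

Let $Y$ solve $Y_t=\cA Y+J(\xi+u)$ with $Y(0)=Jy_0$. The operator $\ell\cA$ generates a contraction semigroup and satisfies Assumption \ref{res} with the same constants as $\cA$. Apply Proposition \ref{decay} to this operator and to the function $s\mapsto e^{\ell\cA}Y(\ell s)$, whose source is $\ell e^{\ell\cA}J(\xi+u)(\ell s)$. By \eqref{smooth} and \eqref{uN}, we obtain $\|e^{\ell\cA}Y(\ell s)\|\le C(1+s)^2e^{-\phi(s)}N$. With $I_j=(j\ell,(j+1)\ell)$, Duhamel's formula and \eqref{energy} now give
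\begin{equation}\label{step}
\|Y((j+1)\ell)\|\le C(1+j)^2e^{-bj^\beta}N+C\|\xi+u\|_{L^2(I_j;H)},\qquad j\ge1.
\end{equation}

\emph{Step 4: the fixed point.} Consider the Banach space of real functions $v$ on $(\ell,\infty)\times\Omega$ with norm
$$
[v]=\sup_{j\ge1}e^{j^\beta}\|v\|_{L^{2\theta}(I_j\times\Omega)}<\infty.
$$
Given $v$, apply Step 3 with $\xi=\bar\xi$ on $(0,\ell)$ and $\xi=-f_0(v)$ on $(\ell,\infty)$. By \eqref{f0}, $\|\xi\|_{L^2(I_j;H)}\le Ce^{-\theta j^\beta}[v]^\theta$ for $j\ge1$. Since $\theta>b$, it follows that $N\le C(\varepsilon_\ell+[v]^\theta)$. On $[0,\ell]$ we have $u=0$ and $Y=\bar Y$, so $\|Y(\ell)\|\le\varepsilon_\ell$. Since $b>1$, the estimates \eqref{energy}, \eqref{uN} and \eqref{step} yield
\begin{equation}\label{fixed}
[y]+\sup_{j\ge1}\Big(e^{j^\beta}\sup_{I_j}\|Y\|\Big)\le C_2\big(\varepsilon_\ell+[v]^\theta\big).
\end{equation}
We apply the same linear estimates to a difference, for which the datum and the source on $(0,\ell)$ vanish. By \eqref{f0} and H\"older's inequality,
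$$
[y_1-y_2]\le C\big([v_1]+[v_2]\big)^{\theta-1}[v_1-v_2].
$$
For large $\ell$, the map $v\mapsto y$ is therefore a contraction of the ball $[v]\le2C_2\varepsilon_\ell$. Its fixed point gives a controlled solution of the semilinear equation. By \eqref{uN} and \eqref{fixed}, it has the rate $(t/\ell)^\beta$.
\end{proof}

\section{Further comments}\label{comments}

We close with some questions that the results above leave open.

\begin{itemize}
\item Our controls are open-loop, and the past history is zero. It would be useful to know which prescribed histories allow the same rates, and how much of the decay a feedback law can retain under persistent errors.

\item Condition \eqref{long} is not used in the proofs of Theorem \ref{main}(ii) and Theorem \ref{finite}(i). These results therefore hold for every nonzero $\mu$ with $\int(1+\gamma)^{-1}d\mu<\infty$, for instance when $M(t)=e^{-t^\sigma}$, $0<\sigma<1$. We have not determined the optimal rates for such kernels.

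\item For non-periodic motions, Theorem \ref{dual} gives an exact criterion, but Assumption \ref{sweep} is only a sufficient condition. A geometric description of the regions for which $\Lambda_\phi$ is bounded would show how rarely the control can afford to return to each point.

\item In Theorem \ref{finite}, we do not know whether $T^{-1/2}\log E_{\min}(T)$ has a limit, or how such a limit would depend on the motion.

\item The sign condition and the parabolic character of the equation are both used in Theorem \ref{semi}. Nonlinear Gurtin--Pipkin equations, and large data for non-dissipative nonlinearities, are not covered by its proof.
\end{itemize}

\end{document}
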